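# EXACT CONVERGENCE EXPONENTS FOR FINITE-STATE APPROXIMATIONS TO FINITE-DIMENSIONAL FILTERS

Claude

*Autonomous unpublished manuscript*

Crisan [*Ann. Probab.* **31** (2003) 693–718] found the rate at which a branching approximation to the Zakai equation deteriorates as its time step $\delta$ decreases. We find the best exponent attainable by *any* recursive algorithm that keeps one of $S$ states between steps. We treat the Zakai and Wonham equations of a finite-state signal and the stationary Kalman–Bucy filter, under Hörmander's condition, with errors computed under the reference measure. For $\delta\sim S^{-\alpha}$, the least mean square error is $S^{-\gamma+o(1)}$, where $\gamma$ is an explicit function of $\alpha$ and of the Lie brackets of the equation.

*AMS subject classifications.* 93E11, 60H35, 60H07.

*Key words and phrases.* Zakai equation, filtering, finite memory, quantization, hypoellipticity.

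## 1. Introduction

Let $X$ be a Markov process with generator $\mathcal L$, observed through
$$dY_t=h(X_t)\,dt+dW_t,$$
where $W$ is an independent $m$-dimensional Brownian motion. The conditional law $\pi_t$ of $X_t$ given the observations is the normalization of the solution of the Zakai equation
$$dp_t(\varphi)=p_t(\mathcal L\varphi)\,dt+p_t(h^*\varphi)\,dY_t. \tag{1}$$
We write $P$ for the original measure and $\tilde P$ for the reference measure, under which $Y$ is a Brownian motion.

Crisan, Gaines and Lyons [7] approximate $p_t$ by particles of mass $1/N$ that branch at the multiples of a time step $\delta$. For diffusion signals, Crisan [6] proved that the mean square error under $\tilde P$ at a branching time is asymptotic to
$$\frac{c(t)}{N\sqrt\delta},\qquad \delta\to0,\quad N\sqrt\delta\to\infty. \tag{2}$$
He asked what it is about continuous time that slows the method down. His proof traces the loss to the rounding of likelihoods to integers at every step. Later work on frequent branching and resampling includes [4] and [9].

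Two questions remain. First, every recursive algorithm with finite memory must round at every step. How much of the loss is unavoidable? Second, the observation usually moves the filter directly in only a few directions. Can an algorithm exploit this?

We answer both questions for the finite-dimensional filters of Section 2. These include (1) and its normalized form when $X$ has finitely many states, and the stationary Kalman–Bucy filter. An algorithm may read the whole observation path during a step and compute anything from it, but it may carry only one of $S$ states to the next step. Let $S(\varepsilon,\delta)$ be the least $S$ that permits mean square error $\varepsilon$ under $\tilde P$ at time $1$.

Suppose that the filter has dimension $d$ and satisfies Hörmander's condition. Give the diffusion vector fields weight $1$ and the drift weight $2$. Let $w_j$ be the least weight by which their brackets span $j$ dimensions at a generic point. Put
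$$\tau_j=\max\{\delta,\varepsilon^{1/(w_j-1)}\},\qquad b_j=\sqrt{\varepsilon\tau_j},\qquad \Psi(\varepsilon,\delta)=\prod_{j=1}^d b_j^{-1}, \tag{3}$$
with $\tau_j=\delta$ when $w_j=1$. We prove that, for every $\kappa>0$ and all small $\varepsilon$,
$$c\,\Psi(\varepsilon,\delta)\le S(\varepsilon,\delta)\le\varepsilon^{-\kappa}\,\Psi(\varepsilon,\delta). \tag{4}$$
The upper bound holds for all $\delta$. The lower bound holds when $\delta$ and $\sqrt\varepsilon\log(1/\delta)$ are small.

In particular, take a scalar observation and put $D=d+\sum_{j\ge2}(w_j-1)^{-1}$. If $\delta\sim S^{-\alpha}$ with $2/(2D+1)\le\alpha<2$, the least error is
$$(S\sqrt\delta)^{-2/D+o(1)}. \tag{5}$$
Thus the factor $\sqrt\delta$ of (2) reappears for the best algorithm. The exponent $2/D$ is $4/5$ for the Zakai equation of a two-state signal. For a controllable Kalman–Bucy filter it is $4/(2d+H_{d-1})$, where $H_k$ is the $k$th harmonic number.

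Here is the reason for (3). An algorithm with mean square error $\varepsilon$ can afford an error of size $\sqrt{\varepsilon\tau}$ during a time $\tau$. In that time the filter spreads by $\tau^{w_j/2}$ in its $j$th direction. The two sizes agree at $\tau=\varepsilon^{1/(w_j-1)}$. So the $j$th direction should be updated at intervals $\tau_j$ and stored with resolution $b_j$.

The closest numerical work concerns quantization. Quantizing a sufficiently integrable $d$-dimensional density once costs order $S^{-2/d}$ [8]. Diffusions and discrete-time filter processes are quantized step by step in [14] and [15]. Paying that cost at every step gives $S^{-2/d}/\delta$, and (4) shows when this exponent can be improved. The lower bound of Clark and Cameron [5] restricts the observations available to an algorithm, not its memory.

Inference with limited memory is surveyed in [1]. Braverman, Garg and Woodruff [2] showed that approximating a sum of $n$ random signs takes a number of states polynomial in $n$; see also [3]. From [2] we take the idea of measuring progress by the conditional variance given the state. We know of no earlier result relating the memory of a filter to its brackets. Our lower bound uses the integration by parts formula of Kusuoka and Stroock [10, 11]. Our algorithm uses sets modelled on the balls of Nagel, Stein and Wainger [12].

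Section 2 introduces the equations. Section 3 proves the lower bound and Section 4 constructs the algorithm. Section 5 deduces the rates and computes examples.

## 2. Filtering framework

We work on $[0,1]$ and, unless stated otherwise, under $\tilde P$. Constants $c,C$ depend only on the equation and may change from line to line.

A $(d+1)\times(d+1)$ matrix $g$ acts projectively on $\mathbb R^d$: the point $gx$ consists of the first $d$ coordinates of $g(x,1)$ divided by the last. A matrix $A$ defines the polynomial vector field $A(x)=\frac d{du}e^{uA}x|_{u=0}$. Commutators of matrices correspond, up to sign, to Lie brackets of fields. We study the Stratonovich equation
$$dR_t=A_0(R_t)\,dt+\sum_{k=1}^mA_k(R_t)\circ dY^k_t, \tag{6}$$
with $R_0$ deterministic, in two cases.

**(A) Affine equations.** The last rows of the $A_k$ vanish, so the fields are arbitrary affine fields. Suppose that $X$ has $K$ states and rate matrix $Q$. Then (1) is of this form, with $d=K$ and
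$$A_k=\operatorname{diag}(h_k),\qquad A_0=Q^*-\tfrac12\sum_{k\ge1}A_k^2, \tag{7}$$
each padded with a zero row and column. The stationary Kalman–Bucy equation $dR=FR\,dt+\mathsf K\,dY$ is also affine.

**(B) The Wonham filter [16].** Here $d=K-1$ and $R_t=(\pi_t(\{1\}),\dots,\pi_t(\{d\}))$. The matrices are those of (7), written in the coordinates given by the first $d$ masses and the total mass. The process stays in the simplex, which lies in the unit ball and is preserved by $e^{uA_0}$ for $u\ge0$.

A *bracket* is any iterated commutator of $A_0,\dots,A_m$, including $A_1,\dots,A_m$ but excluding $A_0$ itself. Its *weight* is its number of letters, with $A_0$ counted twice. Let $\mathfrak g_w$ be the span of the brackets of weight at most $w$, and let $\mathfrak g=\bigcup_w\mathfrak g_w$. Then
$$[\mathfrak g_v,\mathfrak g_w]\subset\mathfrak g_{v+w},\qquad [A_0,\mathfrak g_w]\subset\mathfrak g_{w+2}. \tag{8}$$
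Write $\mathfrak g_w(x)=\{A(x):A\in\mathfrak g_w\}$. We assume throughout *Hörmander's condition* $\mathfrak g(R_0)=\mathbb R^d$. It implies that $R_1$ has a density ([13], Section 2.3). Define
$$w_j=\min\{w:\ \max_x\dim\mathfrak g_w(x)\ge j\},\qquad 1\le j\le d.$$
Then $1=w_1\le\dots\le w_d$. For $\varepsilon<1$, both $\tau_j$ and $b_j$ are nondecreasing in $j$.

We record a standard estimate. Let $\Phi_{s,t}$ be the flow of an equation with globally Lipschitz Itô coefficients, and put
$$\Theta_{s,t}(x,x')=\Phi_{s,t}x-\Phi_{s,t}x'-(x-x').$$
Its mean is $O((t-s)|x-x'|)$ and its $L^p$ norm is $O(\sqrt{t-s}\,|x-x'|)$. Let $s_0<s_1<\cdots$ lie in $[0,1]$, and let $x_i,x_i'$ be known at time $s_{i-1}$. Burkholder's inequality gives, for $p\ge2$,
$$\Big\|\max_l\Big|\sum_{i\le l}\Theta_{s_{i-1},s_i}(x_i,x_i')\Big|\Big\|_p^2\le C_p\sum_i(s_i-s_{i-1})\|x_i-x_i'\|_p^2. \tag{9}$$

## 3. Finite-state algorithms and the lower bound

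Let $\delta=1/n$, and call the multiples of $\delta$ *grid times*. An *algorithm with $S$ states* is a process $Z$ with values in $\{1,\dots,S\}$ such that $Z_0$ is constant and
$$Z_{t+\delta}=F_t\big(Z_t,\ (Y_{t+u}-Y_t)_{0\le u\le\delta}\big).$$
The maps $F_t$ are arbitrary measurable maps. The best estimate of $R_t$ available to the algorithm, and its error, are
$$M_t=\tilde E[R_t\mid Z_t],\qquad e_t=\tilde E|R_t-M_t|^2.$$
Let $e(S,\delta)$ be the infimum of $e_1$ over these algorithms. Let $S(\varepsilon,\delta)$ be the least $S$ for which some algorithm has $e_1\le\varepsilon$. Randomization does not help, since an independent seed can be fixed at a value that does at least as well as the average.

In this section $\Phi$ is the flow of (6). In case (B) we first cut the fields off outside a large ball, which does not change $R$.

We begin by showing that a small final error forces small local errors.

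**PROPOSITION 1.** *Suppose that $e_1\le\varepsilon$. Then $e_t\le C\varepsilon$ at every grid time. Moreover, there is a nondecreasing sequence $a_t\in[0,C\varepsilon]$ such that, for grid times $s<t$,*
$$\tilde E|\Phi_{s,t}M_s-M_t|^2\le C(a_t-a_s). \tag{10}$$

PROOF. Let $\mathcal H$ be generated by $Z_s$ and the increments of $Y$ on $[s,t]$, and put $N=\tilde E[R_t\mid\mathcal H]$. Since $Z_t$ is $\mathcal H$-measurable,
$$e_t=\tilde E|R_t-N|^2+\tilde E|N-M_t|^2.$$
Let $\bar R$ be a conditionally independent copy of $R_s$ given $Z_s$, with both copies independent of the later increments. Itô's formula and the Lipschitz condition give
$$\tilde E|R_t-N|^2=\tfrac12\tilde E|\Phi_{s,t}R_s-\Phi_{s,t}\bar R|^2\ge \exp(-C_0(t-s))\,e_s.$$
Hence
$$0\le\tilde E|N-M_t|^2\le\exp(C_0t)e_t-\exp(C_0s)e_s.$$
In particular, $e_s\le C\varepsilon$.

Next, $\tilde E[R_s-M_s\mid\mathcal H]=0$, so
$$N-\Phi_{s,t}M_s=\tilde E[\Theta_{s,t}(R_s,M_s)\mid\mathcal H].$$
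This has mean square at most $C(t-s)\varepsilon$. Take $a_t=\exp(C_0t)e_t+\varepsilon t$. □

We use the following consequence of the integration by parts formula in [10, 11].

**THEOREM 2 (Kusuoka and Stroock).** *Let $\Xi^x_s$ solve a Stratonovich equation on $\mathbb R^d$ with $C_b^\infty$ fields, started at $x$. Suppose that finitely many brackets span $\mathbb R^d$ uniformly. Then $\Xi_s^x$ has a density, bounded uniformly in $x$ and in $s$ in compact subsets of $(0,1]$. If $U$ is a bracket of weight $w$ and $\phi\in C_b^\infty$, then*
$$\big|E[\phi(\Xi^x_s)\,(Uf)(\Xi^x_s)\,\nabla_x\Xi^x_s]\big|\le Cs^{-w/2}\|f\|_\infty$$
*for all $x$, all $s\in(0,1]$ and all $f\in C_c^\infty$.*

**THEOREM 3.** *There is $c>0$ such that $S(\varepsilon,\delta)\ge c\,\Psi(\varepsilon,\delta)$ whenever $\delta\le c$ and $\sqrt\varepsilon\log(1/\delta)\le c$.*

PROOF. Consider an algorithm with $S$ states and $e_1\le\varepsilon$.

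*Localization.* Outside a proper algebraic set, all the spaces $\mathfrak g_w(x)$ have maximal dimension. Since $R_1$ has a density, its support contains such a point $x_*$. Choose brackets $U_j$ of weight $w_j$ that form a basis at $x_*$. Choose linear coordinates in which $U_j(x_*)=\partial_j$.

Write $B_r$ for the ball of radius $r$ about $x_*$. Fix $\rho$ so small that, for every $j$, the fields $U_1,\dots,U_j,\partial_{j+1},\dots,\partial_d$ form a basis throughout $B_{5\rho}$. By continuity of $R$ and Proposition 1, there are $p_*>0$ and $s_0\in(0,1/2)$ such that, for small $\varepsilon$,
$$\tilde P(M_t\in B_\rho)\ge p_*\qquad\text{at all grid times }t\in[1-s_0,1]. \tag{11}$$

Define an auxiliary diffusion $\Xi$ as follows. Multiply the fields of (6) by a cutoff equal to one on $B_{5\rho}$. Add $d$ independent noises with fields $\chi\partial_j$, where $\chi$ is smooth, vanishes on $B_{3\rho}$ and equals one outside $B_{4\rho}$. Theorem 2 applies to $\Xi$. Let $T_s$ be its semigroup.

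If $0\le f\le1$ and $f$ is supported in $B_{2\rho}$, then
$$\sup_x\big|\tilde E[T_uf(\Phi_{0,\sigma}x)]-T_{u+\sigma}f(x)\big|\le C(u+\sigma). \tag{12}$$
Indeed, if $x\in B_{5\rho/2}$, the two diffusions can be coupled until they leave $B_{3\rho}$. This happens by time $\sigma$ with probability at most $C\sigma$. For other $x$, both terms are at most $C(u+\sigma)$. To see this, apply Itô's formula to a nonnegative bump function equal to one on $B_{2\rho}$ and supported in $B_{5\rho/2}$.

*A test function.* Fix a small $\theta\in(0,1)$ and a grid time $t\in[1-s_0,1]$. Around each value of $M_t$ in $B_\rho$, place a box with half-sides $b_j/\theta$. Mollify the indicator of their union on the same scales. For small $\varepsilon$, this gives a smooth $f$ with values in $[0,1]$ and support in $B_{2\rho}$ such that
$$\tilde Ef(M_t)\ge p_*,\qquad |\partial_jf|\le C\theta/b_j,\qquad \int f\,dx\le C\theta^{-d}S/\Psi. \tag{13}$$
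We claim that
$$\|\nabla T_sf\|_\infty\le L(s):=C\sum_{j=1}^d\min\{s^{-w_j/2},\theta/b_j\},\qquad 0\le s\le1. \tag{14}$$
The indices with $s^{-w_j/2}\le\theta/b_j$ form an initial segment $1,\dots,J$, possibly empty. On $B_{2\rho}$, express each coordinate field in the basis $U_1,\dots,U_J,\partial_{J+1},\dots,\partial_d$, with smooth coefficients. Insert this in
$$\nabla T_sf(x)=E[\nabla f(\Xi_s^x)\nabla_x\Xi_s^x].$$
Theorem 2 bounds the terms containing $U_jf$, and (13) bounds the others. This proves (14).

*Comparison across time scales.* Fix a small $s_1\le s_0$, and suppose that $\delta\le s_1$. Put $u_0=0$ and $u_k=2^{k-1}\delta$ for $k\ge1$. Choose $k_*$ with $s_1/2<u_{k_*}\le s_1$. Set
$$\sigma_k=u_{k+1}-u_k,\qquad I_k=\tilde E[T_{u_k}f(M_{t-u_k})].$$
Then $I_0\ge p_*$, while the density bound gives $I_{k_*}\le C(s_1)\int f\,dx$. By (10), (12) and (14),
$$|I_{k+1}-I_k|\le Cu_{k+1}+CL(u_k)\,(a_{t-u_k}-a_{t-u_{k+1}})^{1/2}.$$

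The average of $a_{t-u_k}-a_{t-u_{k+1}}$ over the grid times $t\in[1-s_0,1]$ is at most $C\varepsilon\sigma_k$. The function $L$ does not depend on $t$. Jensen's inequality therefore gives a $t$ for which
$$p_*\le C(s_1)\theta^{-d}S/\Psi+Cs_1+C\sum_{k<k_*}L(u_k)\sqrt{\varepsilon\sigma_k}. \tag{15}$$

The term $k=0$ is at most $C\theta$, because $b_j\ge\sqrt{\varepsilon\delta}$. For $k\ge1$ we have $\sigma_k=u_k$. An index with $w_j=1$ therefore contributes at most $C\sqrt\varepsilon\log(1/\delta)$ to the remaining terms. An index with $w=w_j\ge2$ contributes two geometric series, which meet at $u=(b_j/\theta)^{2/w}$. Since $b_j\ge\varepsilon^{w/(2(w-1))}$, their sum is at most
$$C\sqrt\varepsilon\,(\theta/b_j)^{(w-1)/w}\le C\sqrt\theta.$$

Choose $s_1$, $\theta$ and then $c$ so that the last two terms of (15) total at most $p_*/2$. The theorem follows. □

## 4. A multiscale algorithm

We now construct an algorithm that updates its $j$th direction at intervals of about $\tau_j$. During such an interval, that direction is recovered from the faster ones, because the solution stays close to a Lipschitz graph over them. The construction also works where the brackets lose rank.

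Fix a small $\kappa>0$ and put $\Lambda=\varepsilon^{-\kappa}$. Let $\lambda=\Lambda$ in case (A) and $\lambda=2$ in case (B). In both cases, for $g$ near the identity and $|z|,|z'|\le3\lambda$,
$$|gz-z|\le C\lambda|g-I|,\qquad |gz-gz'-(z-z')|\le C|g-I|\,|z-z'|. \tag{16}$$
On the same ball, the field of a matrix $A$ is bounded by $C\lambda|A|$ and has Lipschitz constant $C|A|$.

We remove the drift by setting $R'_t=e^{(1-t)A_0}R_t$. Then $R_1'=R_1$ and
$$dR'_t=\sum_{k\ge1}A_k^t(R_t')\circ dY_t^k,\qquad A_k^t=e^{(1-t)\operatorname{ad}A_0}A_k. \tag{17}$$
Let $G_{s,t}$ solve the matrix equation $dG=\sum_kA_k^tG\circ dY^k$ with $G_{s,s}=I$. In this section $\Phi$ and $\Theta$ refer to (17). In case (B), where $|R'_t|\le1$, we cut the fields off outside the ball of radius $10$. As long as $G$ stays near $I$, the maps $\Phi$ and $G$ agree on the ball of radius $3\lambda$.

For $A\in\mathfrak g$, let $A_{(w)}$ be its component in $\mathfrak g_w\ominus\mathfrak g_{w-1}$. For $0<r\le1$, define a Euclidean norm and a set of matrices by
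$$\|A\|_{s,r}^2=\sum_wr^{-2w}\big|(e^{-(1-s)\operatorname{ad}A_0}A)_{(w)}\big|^2,\qquad \mathcal U_{s,r}=\{e^A:\|A\|_{s,r}\le\rho_0\}.$$
Here $\rho_0$ is a small constant. The set $\mathcal U=\mathcal U_{s,r}$ is compact, contains $I$ and is closed under inversion. We write $\mathcal U^k$ for the set of $k$-fold products.

**LEMMA 4.** *The following hold uniformly in $s$ and in small $r$.*

(i) *Every $g\in\mathcal U^4$ has $|g-I|\le Cr$. The set $\mathcal U^4$ is covered by $C$ sets $g\mathcal U$ with $|g-I|\le Cr$.*

(ii) *If $r'\le r/C$ and $|s-s'|\le r^2$, then $\mathcal U_{s',r'}^4\subset\mathcal U_{s,r}$.*

(iii) *For $|y|\le2\lambda$ and each $j$, there is a subspace $F$ of dimension at most $j-1$ such that*
$$\operatorname{dist}(z-z',F)\le Cr|z-z'|+C\lambda r^{w_j},\qquad z,z'\in\mathcal U^4y.$$

(iv) *For $\Delta\le r^2$, the probability that $G_{s,t}$ leaves $\mathcal U$ by time $s+\Delta$ is at most $C\exp(-cr^2/\Delta)$.*

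PROOF. Write $\|\cdot\|=\|\cdot\|_{s,r}$. By (8),
$$|A|\le Cr\|A\|,\qquad \|[A,A']\|\le C\|A\|\|A'\|,\qquad \|[A_0,A]\|\le Cr^{-2}\|A\|.$$
The last inequality gives
$$\|A\|_{s,r}\le C(r'/r)\|A\|_{s',r'}\qquad\text{if }r'\le r,\ |s-s'|\le r^2. \tag{18}$$
The bound on $\|[A,A']\|$ makes the Baker–Campbell–Hausdorff series converge on a ball whose radius is independent of $s$ and $r$. On a smaller such ball, $e^{-A}e^{A'}=e^{A''}$ with $A''\in\mathfrak g$ and $\|A''\|\le2\|A-A'\|$. For small $\rho_0$, the elements of $\mathcal U^8$ therefore have logarithms of norm at most $64\rho_0$. A $\rho_0/2$-net of this ball gives (i), and (18) gives (ii).

For (iii), write $z'=gy$ and $z=ge^Ay$, with $g\in\mathcal U^4$ and $\|A\|\le64\rho_0$. The field of $A$ is $Cr$-Lipschitz, so
$$|e^Ay-y-A(y)|\le Cr|A(y)|.$$
With (16), this yields $|z-z'-A(y)|\le Cr|z-z'|$. The matrix $A$ is within $Cr^{w_j}$ of the space $e^{(1-s)\operatorname{ad}A_0}\mathfrak g_{w_j-1}$. Let $F$ be the evaluation of this space at $y$. Conjugation preserves the generic rank, which is at most $j-1$ by the definition of $w_j$. The rank at $y$ cannot exceed the generic rank. This proves (iii).

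Until it exits, $\log G_{s,t}$ solves the equation
$$dA=\sum_{k\ge1}\psi(\operatorname{ad}A)A_k^t\circ dY^k,\qquad \psi(z)=\frac z{e^z-1},$$
in $\mathfrak g$. By (18), $\|A_k^t\|\le C/r$. So the diffusion coefficients have norm at most $C/r$, and the Itô drift has norm at most $C/r^2$. The exponential martingale inequality, applied in orthonormal coordinates, gives (iv). □

**Scales.** Let $\Delta_j$ be the largest number $2^k\delta$, $k\ge0$, not exceeding $\tau_j$. Let $q\ge1$ be the number of indices with $\Delta_j=\delta$. For $q\le j\le d$, the *$j$-windows* are the intervals $[k\Delta_j,(k+1)\Delta_j]\cap[0,1]$ of positive length. These partitions are nested. If $j>q$, then $\tau_j=\varepsilon^{1/(w_j-1)}$, so there are at most $C/\varepsilon$ windows at level $j$. Put
$$a=dw_d+1,\qquad r_j=\Lambda^j\sqrt{\Delta_j},\qquad \beta_j=\Lambda^{a+2j}b_j,\qquad B=\Lambda\beta_d.$$
Take $\kappa$ small enough, depending only on the weights, and then $\varepsilon$ small. Then $\beta_d/\sqrt{\tau_d}\le1/\Lambda$ and, for $j>q$,
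$$r_j\le1/\Lambda,\qquad \Lambda r_jB\le b_j,\qquad \lambda r_j^{w_j}\le\beta_j/\Lambda. \tag{19}$$
The first two inequalities hold because $\tau_d$ is a fixed positive power of $\varepsilon$ when $q<d$. The third follows from $\tau_j^{w_j/2}=b_j$. In a $j$-window starting at $s$, write $\mathcal U_j=\mathcal U_{s,r_j}$.

**States.** A state is a chain $(y_d,\dots,y_q)$. We define the possible chains from the top down, for the windows containing a given step.

The entries above level $j$ determine a $j$-dimensional subspace $E_j$, with orthogonal projection $\Pi_j$, and a compact set $\mathcal C_j\subset\mathbb R^d$. For $j>q$ they will satisfy
$$|z-z'|\le C|\Pi_j(z-z')|+C\beta_d,\qquad z,z'\in\mathcal U_j^4\mathcal C_j. \tag{20}$$
We start with $E_d=\mathbb R^d$ and $\mathcal C_d=\{|x|\le\lambda\}$, for which (20) is trivial.

Let $j>q$. Choose a maximal set $\mathcal N_j\subset\mathcal C_j$ for which the sets $\Pi_j\mathcal U_jy$, $y\in\mathcal N_j$, are at mutual distances greater than $b_j$. The entry $y_j$ ranges over this finite set.

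Given $y_j$, take $F$ from Lemma 4(iii), and let $E_{j-1}$ be a hyperplane of $E_j$ containing $\Pi_jF$. Project the inequality of that lemma to $E_j$ and use (19) and (20). Absorbing the term $Cr_j|\Pi_j(z-z')|$ gives
$$|\Pi_j(z-z')|\le2|\Pi_{j-1}(z-z')|+C\beta_j/\Lambda,\qquad z,z'\in\mathcal U_j^4y_j. \tag{21}$$

Let $\mathcal C_{j-1}$ be the closed $\beta_j$-neighbourhood of $\mathcal U_j^3y_j$. If $j-1>q$, then Lemma 4(ii) and (16) show that
$$\mathcal U_{j-1}^4\mathcal C_{j-1}\ \text{ lies within }2\beta_j\text{ of }\ \mathcal U_j^4y_j. \tag{22}$$
Now (20)–(22) imply (20) at level $j-1$. There are at most $d$ levels, so the constants stay bounded. By (16), all these sets lie in the ball of radius $2\lambda$.

Finally, $y_q$ ranges over a maximal $b_q$-separated subset $\mathcal N_q$ of $\Pi_q\mathcal C_q$.

**PROPOSITION 5.** *At each step there are at most $C\Lambda^C\Psi(\varepsilon,\delta)$ chains.*

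PROOF. If $q=d$, this is the volume bound for a separated set. Suppose that $q<d$. Let $N(\mathcal S,b)$ be the largest size of a subset of $\mathcal S$ with mutual distances greater than $b$. For $j>q$, put
$$n_j(y)=N(\Pi_j\mathcal U_j^4y,b_j).$$

Suppose that $z,z'\in\mathcal U_jy$, that $|\Pi_j(z-z')|\le b_j$ and that $|g-I|\le Cr_j$. Then (16), (19) and (20) give $|\Pi_j(gz-gz')|\le2b_j$. The covering in Lemma 4(i) therefore yields
$$n_j(y)\le CN(\Pi_j\mathcal U_jy,b_j).$$
By the separation in the definition of $\mathcal N_j$,
$$\sum_{y\in\mathcal N_j}n_j(y)\le CN(\Pi_j\mathcal U_j\mathcal C_j,b_j).$$

For $j=d$, this is at most $C(\Lambda/b_d)^d$. For $j<d$, (22) shows that $\Pi_j\mathcal U_j\mathcal C_j$ is covered by $n_{j+1}(y_{j+1})$ balls of radius $3\beta_{j+1}$ in the $j$-dimensional space $E_j$. The sum is then at most
$$C\,n_{j+1}(y_{j+1})\,(\beta_{j+1}/b_j)^j.$$
The same expression with $j=q$ bounds $|\mathcal N_q|$. Summing successively over $y_q,\dots,y_d$ gives at most
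$$C\Lambda^C\,b_d^{-d}\prod_{j=q}^{d-1}\Big(\frac{b_{j+1}}{b_j}\Big)^j=C\Lambda^C\,b_q^{-q}\prod_{j>q}b_j^{-1}$$
chains. Since $b_j\le b_q$ for $j\le q$, this proves the claim. □

**Transitions.** Each $j$-window $[s,t]$ has an *input* $x\in\mathbb R^d$, which is a function of $Z_s$. Its *target* is $\zeta=\Pi_j\Phi_{s,t}x$. It produces an estimate $\hat\zeta$ and an *output* $u\in E_j$, both functions of $Z_t$.

(a) If $j=q$, the window is a single step. Let $y_q$ be the point of $\mathcal N_q$ nearest to $\zeta$, breaking ties in a fixed order. Put $\hat\zeta=y_q$.

(b) If $j>q$, choose $y_j\in\mathcal N_j$ and $g,g'\in\mathcal U_j$ with
$$|\Pi_j(gx-g'y_j)|\le b_j. \tag{23}$$
By maximality, this is possible when $x\in\mathcal C_j$. Otherwise choose them arbitrarily. Keep $y_j$ in the state throughout the window. Put
$$x^*=g^{-1}g'y_j,\qquad v_0=\Pi_{j-1}x^*.$$
For $v\in E_{j-1}$, let $z(v)$ be a point of $\mathcal U_j^3y_j$ whose projection on $E_{j-1}$ is nearest to $v$. Give the $i$th $(j-1)$-subwindow the input
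$$x_i=z(v_{i-1})+v_{i-1}-\Pi_{j-1}z(v_{i-1}),$$
and call its output $v_i$. Note that $\Pi_{j-1}x_i=v_{i-1}$. If $v$ is the last output, put $\hat\zeta=\Pi_jz(v)$.

(c) In both cases, put
$$\eta=(\zeta-\hat\zeta)\mathbf 1_{\{|\zeta-\hat\zeta|\le\beta_j\}},\qquad u=\hat\zeta+\tilde E[\eta\mid Z_t],\qquad \xi=\eta-\tilde E[\eta\mid Z_t].$$

(d) At level $d$, the first input is $R_0'$ and each output is the next input.

The conditional expectation in (c) involves only transitions up to time $t$. These rules therefore define an algorithm by induction on time. Only the chain is stored, since each input and output is a function of the state at the moment it is needed.

Call a window *successful* if $|\zeta-\hat\zeta|\le\beta_j$. In that case $u=\zeta-\xi$.

Whether or not the window is successful, $|\xi|\le2\beta_j$. Moreover, $\xi$ has conditional mean zero given $Z_t$ and the increments of $Y$ after $t$. These determine the variables $\xi$ of all later windows. So, at each level, *the variables $\xi$ are martingale differences in reversed time*. This is the purpose of (c): the errors cancel although the algorithm has forgotten its earlier inputs.

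**PROPOSITION 6.** *For small $\varepsilon$, the algorithm has $e_1\le C\Lambda^C\varepsilon$.*

PROOF. *A good event.* Consider a $j$-window $[s,t]$ with $j>q$, divided at $s=s_0<s_1<\cdots$ into $(j-1)$-windows. Let $\xi_i$ belong to the $i$th of them, and put $z_i=\Phi_{s,s_i}x^*$. We require that

1. $G_{s,t'}\in\mathcal U_j$ for all $t'\in[s,t]$;
2. all partial sums of the $\xi_i$ have size at most $\beta_j/\Lambda$;
3. all partial sums of $\Theta_{s_{i-1},s_i}(z_{i-1},x_i)\mathbf 1_{\{|z_{i-1}-x_i|\le B\}}$ have size at most $b_j$.

Each requirement fails with probability at most $C_p\Lambda^{-p}$, for every $p$. For the first, use Lemma 4(iv). For the second, the Doob and Burkholder inequalities in reversed time bound the $L^p$ norm of the maximum by
$$C_p\beta_{j-1}\sqrt{\Delta_j/\Delta_{j-1}}\le C_p\beta_j/\Lambda^2.$$
For the third, (9) and (19) bound it by $C_pB\sqrt{\Delta_j}\le C_pb_j/\Lambda$.

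Now let $[t_{l-1},t_l]$ be the $d$-windows, with variables $\xi_l$. Define
$$\bar u_0=R_0',\qquad \bar u_l=\Phi_{t_{l-1},t_l}\bar u_{l-1}-\xi_l.$$
Then
$$R'_{t_l}-\bar u_l=\sum_{i\le l}\Theta_{t_{i-1},t_i}(R'_{t_{i-1}},\bar u_{i-1})+\sum_{i\le l}\xi_i.$$
Estimate (9), the reversed martingale bound and the discrete Gronwall inequality give
$$\big\|\max_l|R'_{t_l}-\bar u_l|\big\|_p\le C_p\beta_d/\sqrt{\tau_d}=C_p\Lambda^{a+2d}\sqrt\varepsilon. \tag{24}$$
We require in addition that this maximum be at most $1/2$ and that $\sup_t|R_t'|\le\lambda-1$. These conditions also fail with probability at most $C_p\Lambda^{-p}$.

Let $\mathcal E$ be the event that all the requirements hold, in all windows. Then
$$\tilde P(\mathcal E^c)\le C_p\varepsilon^{-1}\Lambda^{-p}. \tag{25}$$

*Success on the good event.* A $q$-window is successful whenever its target lies in $\Pi_q\mathcal C_q$. We show by induction on $j>q$ that, on $\mathcal E$, a $j$-window is successful whenever its input lies in $\mathcal C_j$.

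In such a window, requirement 1 gives $z_i\in\mathcal U_j^3y_j$. We claim that
$$|\Pi_{j-1}z_i-v_i|\le2\beta_j/\Lambda\qquad\text{for all }i. \tag{26}$$
The left side vanishes for $i=0$. Suppose that (26) holds up to $i-1$. By the definition of $z(\cdot)$,
$$|x_i-z(v_{i-1})|\le2\beta_j/\Lambda,\qquad |\Pi_{j-1}(z_{i-1}-z(v_{i-1}))|\le4\beta_j/\Lambda.$$
Hence $x_i\in\mathcal C_{j-1}$. Also, (20) and (21) give $|z_{i-1}-x_i|\le C\beta_d\le B$.

If $j-1>q$, the $i$th subwindow is successful by the induction hypothesis on $j$. If $j-1=q$, note that $G_{s_{i-1},s_i}\in\mathcal U_j^2$. By (16) and (19), the target of the subwindow is within
$$2\beta_j/\Lambda+Cr_jB\le\beta_j$$
of $\Pi_qz_i$. It thus lies in $\Pi_q\mathcal C_q$, and the subwindow is again successful.

In both cases $v_i=\Pi_{j-1}\Phi_{s_{i-1},s_i}x_i-\xi_i$. Therefore
$$\Pi_{j-1}z_i-v_i=(\Pi_{j-1}z_{i-1}-v_{i-1})+\Pi_{j-1}\Theta_{s_{i-1},s_i}(z_{i-1},x_i)+\xi_i.$$
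Summing and using requirements 2 and 3 proves (26).

At the end of the window, (21) and (26) give
$$|\hat\zeta-\Pi_jG_{s,t}x^*|\le C\beta_j/\Lambda.$$
By (20) and (23), $|gx-g'y_j|\le B$. Apply (16) to the map $G_{s,t}g^{-1}$ at these two points. This gives
$$|\zeta-\Pi_jG_{s,t}x^*|\le b_j+Cr_jB\le2b_j.$$
Thus $|\zeta-\hat\zeta|\le\beta_j$ when $\Lambda$ is large, which completes the induction.

*The final error.* On $\mathcal E$, both $\bar u_l$ and $\bar u_l+\xi_l$ lie in $\mathcal C_d$. Suppose that the $l$th $d$-window has input $\bar u_{l-1}$. Its target is then $\bar u_l+\xi_l$. So it is successful, whether $q<d$ or $q=d$, and its output is $\bar u_l$. By induction, the final output equals the last $\bar u_l$ on $\mathcal E$.

The final output is always bounded by $C\Lambda$. Hence (24) gives
$$e_1\le C\Lambda^{2a+4d}\varepsilon+C\Lambda^2\tilde P(\mathcal E^c)^{1/2}.$$
By (25) with $p$ large, the last term is at most $\varepsilon$ for small $\varepsilon$. □

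## 5. Exact rates of convergence

We can now state the main result.

**THEOREM 7.** *Let (6) be of type (A) or (B) and satisfy Hörmander's condition. For every $\kappa>0$ there is $\varepsilon_0>0$ such that*
$$S(\varepsilon,\delta)\le\varepsilon^{-\kappa}\Psi(\varepsilon,\delta)\qquad\text{for all }\varepsilon\le\varepsilon_0\text{ and all }\delta=1/n.$$
*There is $c>0$ such that*
$$S(\varepsilon,\delta)\ge c\,\Psi(\varepsilon,\delta)\qquad\text{if }\delta\le c\text{ and }\sqrt\varepsilon\log(1/\delta)\le c.$$

PROOF. The lower bound is Theorem 3. Propositions 5 and 6 give
$$S(C\Lambda^C\varepsilon,\delta)\le C\Lambda^C\Psi(\varepsilon,\delta),$$
where $\Lambda$ is an arbitrarily small power of $1/\varepsilon$ and the exponent $C$ is fixed. Also $\Psi(\varepsilon,\delta)\le(\varepsilon'/\varepsilon)^d\Psi(\varepsilon',\delta)$ for $\varepsilon<\varepsilon'$. Take $\varepsilon'=C\Lambda^C\varepsilon$ as the new accuracy. □

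By Proposition 1, the same accuracy holds at every grid time, up to a constant. As in [6], we now let the step be a power of the size of the approximation. Let $d_1$ be the number of weights equal to $1$.

**COROLLARY 8.** *Under the assumptions of Theorem 7, let $\alpha>0$ and $\delta=1/\lceil S^\alpha\rceil$. Then*
$$e(S,\delta)=S^{-\gamma+o(1)},\qquad S\to\infty.$$
*If $\alpha\ge2/d_1$, then $\gamma=0$. Otherwise $\gamma$ is the unique positive solution of*
$$d\gamma+d_1\alpha+\sum_{j>d_1}\min\Big\{\alpha,\frac\gamma{w_j-1}\Big\}=2. \tag{27}$$
*For the Zakai and Wonham equations of a finite-state signal, the exponent is the same when the error is computed under $P$.*

PROOF. Let $\ell(\gamma)$ be the left side of (27). It is continuous and strictly increasing, and $\ell(0)=d_1\alpha$. For each $\gamma'>0$,
$$\Psi(S^{-\gamma'},\delta)=S^{\ell(\gamma')/2+o(1)}.$$
By Theorem 7, for large $S$ the error $S^{-\gamma'}$ is attainable if $\ell(\gamma')<2$ and unattainable if $\ell(\gamma')>2$. A bounded error is always attainable.

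For a finite-state signal, the density $p_1(1)$ of $P$ with respect to $\tilde P$ on the observations has all moments under both measures. So do its reciprocal and $|R_1|$. Take an algorithm with error at most $\varepsilon$ under either measure, and project its output on the ball of radius $\varepsilon^{-\kappa}$. The three variables are at most $\varepsilon^{-\kappa}$ outside an event whose probability is smaller than every power of $\varepsilon$. The error under the other measure is therefore $O(\varepsilon^{1-\kappa})$, for every $\kappa>0$. □

Suppose that $w_d>1$. The solution of (27) equals $2/d-\alpha$, the exponent of step-by-step quantization, exactly when $\alpha\le2/(dw_d)$. For larger $\alpha<2/d_1$, it is strictly greater.

**COROLLARY 9.** *In Corollary 8, let $m=1$ and $D=d+\sum_{j\ge2}(w_j-1)^{-1}$. If $2/(2D+1)\le\alpha<2$, then*
$$e(S,\delta)=(S\sqrt\delta)^{-2/D+o(1)}.$$

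PROOF. Here $d_1=1$ and $w_j\ge3$ for $j\ge2$. The number $\gamma=(2-\alpha)/D$ is at most $2\alpha$, so it solves (27). □

We compute some examples with $m=1$. Let the signal have $K\ge2$ states, with all jump rates $Q_{li}$ positive. Suppose that the differences $h(i)-h(l)$, $i\ne l$, are distinct. In terms of the matrix units $E_{il}$,
$$(\operatorname{ad}A_1)^kA_0=\sum_{i\ne l}(h(i)-h(l))^kQ_{li}E_{il},\qquad k\ge1. \tag{28}$$
By Vandermonde's determinant, $\mathfrak g$ contains every $E_{il}$ with $i\ne l$. It thus contains $\mathfrak{sl}_K$, and Hörmander's condition holds for both filtering equations.

Up to sign, the only nonzero brackets of weight at most $4$ are $A_1$ and (28) with $k=1,2$. Their weights are $1$, $3$ and $4$. For $d\le3$, the first $d$ of them are independent at some point:

- For the Zakai equation, evaluate them at a unit mass on a state $l$ with $h(l)\ne0$.
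- For the Wonham filter, the first $d-1$ fields (28) are independent at a vertex of the simplex. The field $A_1$ vanishes there with invertible derivative, so it completes a basis at a suitable nearby point.

For the Kalman–Bucy equation, the brackets that can be nonzero are the constant fields $\pm F^k\mathsf K$, of weight $2k+1$. Hörmander's condition is controllability of $(F,\mathsf K)$. We obtain the following values.

| Equation | Weights | Exponent $2/D$ |
|---|---|---|
| Wonham, 2 states | $1$ | $2$ |
| Zakai, 2 states; Wonham, 3 states | $1,3$ | $4/5$ |
| Zakai, 3 states; Wonham, 4 states | $1,3,4$ | $12/23$ |
| Kalman–Bucy, dimension $d$ | $1,3,\dots,2d-1$ | $4/(2d+H_{d-1})$ |

We return finally to branching. On a signal with $K$ states, a population of $O(N)$ equal particles has $O(N^K)$ configurations. Theorem 3 thus applies, with $S=O(N^K)$, to every rule that updates such a population from its current configuration and the new observation, whether or not the rule is unbiased. At the rate (2), accuracy $\varepsilon$ would take about $(\varepsilon^2\delta)^{-K/2}$ configurations. With a scalar observation and $\delta\le\sqrt\varepsilon$, the algorithm of Section 4 takes $\delta^{-1/2}\varepsilon^{-D/2-o(1)}$ states. Its dependence on the time step does not grow with $K$.

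These results count states and not arithmetic operations, and the transition tables of Section 4 may be expensive to compute. They do not cover infinite-dimensional filters, such as those of the general diffusion signals in [6]. We do not know whether the factor $\varepsilon^{-\kappa}$ in Theorem 7 can be replaced by a constant.
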